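\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PS}{\mathbb{P}_S}
\newcommand{\wh}{\widehat}
\newcommand{\tJ}{\widehat\theta^{\mathrm{(Joint)}}}
\newcommand{\tC}{\widehat\theta^{\mathrm{(Cal)}}}
\newcommand{\hcov}{\widehat{\mathrm{Cov}}}
\newcommand{\hvar}{\widehat{\mathrm{Var}}}

\begin{document}

\title{Sharp limits of the joint update approach for two-phase studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The update approach to two-phase studies corrects a Phase II estimator by the discrepancy between the subsample and full-sample fits of a working model. Zhou and Wong (2025) showed that, for a fixed distribution and a fixed set of working estimators with an invertible covariance matrix, it is best to use them jointly, and that extra ones cost nothing asymptotically. We determine how far this conclusion extends. For a fixed number of smooth working estimators satisfying moment conditions, the joint update keeps its nominal distribution when the smallest eigenvalue of the covariance matrix is of larger order than $n^{-1}$. If one working estimator is optimal and the Phase I variables have finite support, then an estimated eigenvalue of larger order than $n^{-2}$ suffices. Examples under the logistic model show that neither threshold can be improved. With a discrete auxiliary variable, a nonzero intercept, and a correctly specified normal covariate model, the unpenalized joint update of the default and optimal working estimators diverges at rate $n^{1/2}$ under the null hypothesis, whereas the sequential update remains optimal. In a second example, no deterministic coefficient attains the nominal variance just below the first threshold, and cross-validating a ridge penalty over a grid containing zero does not prevent divergence. In a third example, with a fixed nonzero effect, the joint update breaks down once the number of working estimators exceeds an explicit multiple of $\log n$.
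\end{abstract}

\section{Introduction}

In a two-phase study, the outcome and some cheap variables are recorded for a whole cohort, and an expensive covariate is measured on a subsample. A weighted analysis of the subsample is valid but ignores the other subjects. Their information can be recovered by augmenting the estimating equation (Robins et al., 1994) or by calibrating the sampling weights (Deville and S\"arndal, 1992; Breslow et al., 2009). Lumley et al.\ (2011) explain the connection between these two devices.

A third device is the update estimator of Chen and Chen (2000). One fits a working model for the cheap variables twice, to the subsample and to the cohort, and subtracts a multiple of the difference from the original estimator. Because it needs only standard software, the idea has spread to causal inference (Yang and Ding, 2020) and to inference with machine-learned covariates (Kluger et al., 2025). To first order, it is the same as calibrating on the influence function of the working estimator.

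Zhou and Wong (2025) constructed the optimal working estimator from a model for the expensive covariate. Since that model may be wrong, they recommended combining several working estimators, including the default one, in which an auxiliary variable stands in for the expensive covariate. Their Theorem 3 shows that a joint update is at least as efficient as a sequential one. It follows that the joint update is optimal whenever one of its components is, and that adding components does no asymptotic harm. The theorem concerns a fixed distribution, a fixed number of working estimators, and an invertible covariance matrix. Good working models for the same data tend to resemble each other, however, so this matrix is often almost singular. Zhou and Wong treated this as a numerical matter and suggested ridge regression. Yang and Ding (2020, Remark 3) cautioned that many components may hurt in finite samples. We know of no result that says when the guarantee ends or how large the damage can be.

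The closest theory concerns Wald tests. Their sensitivity to nonlinear reparametrization was noted by Gregory and Veall (1985). Drton and Xiao (2016) studied their limits at singular hypotheses, and Dufour et al.\ (2013) showed that they can diverge under the null when polynomial restrictions are locally singular. We borrow from the latter paper the idea of recombining nearly dependent gradients and scaling each combination at its own rate. Those results concern a test statistic and do not determine the behavior of an update estimator. In particular, the offending direction may have a population coefficient of zero, and the effect then depends on the noise in its estimated coefficient.

In this paper, we find the limits of the joint update. Under regularity conditions, we first allow the smallest eigenvalue of the covariance matrix to vanish at any rate slower than $n^{-1}$. When one working estimator is optimal and the Phase I variables have finite support, any rate slower than $n^{-2}$ is allowed for its estimate. We then show that both thresholds are exact, using the logistic model and the pair of working estimators that Zhou and Wong call Default+Linear. In our first example, every model is correctly specified at the null hypothesis and each working estimator is optimal there on its own, yet the unpenalized joint update tends to infinity. The ordering of the joint and sequential updates is therefore reversed for weak effects, which are the usual case in genomic screening. The second example gives a lower bound for every deterministic coefficient, including one computed from the true distribution. The third shows that, at a fixed nonzero effect, a logarithmic number of working estimators can destroy consistency while the corresponding calibration estimator remains optimal.

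\section{Methods}
\subsection{Preliminaries}

Let $Y$ be the outcome, $X$ the expensive covariate, $Z$ the cheap covariate, and $V=(Y,Z)$. We observe $n$ independent copies of $(V,R,RX)$, where $P(R=1\mid V,X)=\pi(V)$ is known. Put
\[
\xi=R/\pi-1,\qquad \omega=(1-\pi)/\pi .
\]
Let $\mathbb P$ and $\Pn$ be the true and empirical measures, and let $\PS g=\Pn(Rg/\pi)/\Pn(R/\pi)$. The distribution may change with $n$, and $\theta_n$ denotes the true value of a scalar parameter of interest. We write $A_n\asymp_p B_n$ if $A_n/B_n$ and $B_n/A_n$ are both $O_p(1)$. Sample variances and covariances, $\hvar$ and $\hcov$, have divisor $n$.

The original estimator $\wh\theta_S$ has influence function $R\psi/\pi$. Let $\wh\vartheta_S$ and $\wh\vartheta_F$ be the concatenated working estimators from the subsample and the full sample. Their difference $\Delta=\wh\vartheta_S-\wh\vartheta_F$ has influence function $\xi\phi(V)$. The update with coefficient $\beta$ and its nominal variance are
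\[
\overline\theta(\beta)=\wh\theta_S-\beta\T\Delta,\qquad
\sigma^2(\beta)=\Sigma_{11}-2\beta\T\Sigma_{21}+\beta\T\Sigma_{22}\beta ,
\]
where $\Sigma_{11}=\E(\psi^2/\pi)$, $\Sigma_{21}=\Sigma_{12}\T=\E(\omega\phi\psi)$, and $\Sigma_{22}=\E(\omega\phi\phi\T)$. Let $\sigma_J^2=\min_\beta\sigma^2(\beta)$. This is the variance of the joint update in Theorem 3 of Zhou and Wong (2025).

As in Step 4 of their algorithm, let $\wh\psi$ and $\wh\phi$ be the plug-in influence functions, the latter evaluated at $\wh\vartheta_F$. The sample covariances of $R\wh\psi/\pi$ and $\xi\wh\phi$ give $\wh\Sigma_{jk}$ and $\wh\sigma^2(\beta)$. The smallest eigenvalues of $\Sigma_{22}$ and $\wh\Sigma_{22}$ are $\lambda_n$ and $\wh\lambda$. The ridge update is
\[
\wh\theta^{(\kappa)}=\wh\theta_S-\wh\Sigma_{12}(\wh\Sigma_{22}+\kappa I)^{-1}\Delta ,
\]
and the joint update is $\tJ=\wh\theta^{(0)}$. The sequential update applies the working estimators one at a time, minimizing $\wh\sigma^2$ over the current block of $\beta$.

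For comparison, we use the calibration, or regression, estimator
\[
\tC=\wh\theta_S-\wh\Sigma_{12}\wh\Sigma_{22}^{-1}\PS\wh\phi .
\]
It differs from the joint update only through the linearization error $r=\Delta-\PS\wh\phi$:
\begin{equation}\label{eq:diff}
\tJ-\tC=-\wh\Sigma_{12}\wh\Sigma_{22}^{-1}r .
\end{equation}
Finally, let $\phi^*=\E(\psi\mid V)$ and $\chi=R\psi/\pi-\xi\phi^*$. We call an estimator \emph{optimal} if it equals $\theta_n+\Pn\chi+o_p(n^{-1/2})$. This is optimality within the class of update estimators, as in Theorem 1 of Zhou and Wong (2025).

\subsection{Nearly Collinear Working Estimators}

We assume the following two conditions, in which the positive constants $\delta$ and $C$ do not depend on $n$.

\begin{condition}
We have $\delta\le\pi\le1-\delta$, $\E\psi=0$, $\E\psi^2\ge\delta$, and $\E(\psi^4\mid V)\le C$. Also, $\wh\theta_S-\theta_n=\Pn(R\psi/\pi)+o_p(n^{-1/2})$ and $\Pn R(\wh\psi-\psi)^2=O_p(n^{-1})$.
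\end{condition}

\begin{condition}
The dimension of $\phi$ is fixed, $\E\phi=0$, $\E\|\phi\|^4\le C$, and $\Pn\wh\phi=0$. The quantities $\Pn\|\wh\phi-\phi\|^2$, $\Delta-\Pn\xi\phi$, and $r$ are $O_p(n^{-1})$.
\end{condition}

Condition 2 is the usual behavior of smooth parametric working estimators. It places no restriction on their correlations.

\begin{theorem}
Assume Conditions 1 and 2.
\begin{enumerate}
\item[(a)] Suppose that $\E(\beta\T\phi)^4\le C\{\E(\beta\T\phi)^2\}^2$ for all $\beta$. Let $\kappa_n\ge0$ be deterministic, with $n(\lambda_n+\kappa_n)\to\infty$. Then
\[
n^{1/2}(\wh\theta^{(\kappa_n)}-\theta_n)/\sigma(\beta_n)\to_d\mathrm N(0,1),\qquad
\beta_n=(\Sigma_{22}+\kappa_nI)^{-1}\Sigma_{21}.
\]
In particular, $\tJ$ attains $\sigma_J^2$ if $n\lambda_n\to\infty$.
\item[(b)] Suppose that $\phi^*=\beta_0\T\phi$ for a bounded $\beta_0$, and that either $V$ has a fixed finite support or $\wh\phi$ depends only on the Phase I data. If $n^2\wh\lambda\to_p\infty$, then $\tJ$ is optimal.
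\item[(c)] If the diagonal block of $\Sigma_{22}$ for each working estimator has a bounded inverse, then the sequential update is asymptotically normal with its nominal variance, whatever the value of $\lambda_n$.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix.

\begin{remark}
The ridge coefficient satisfies $\sigma^2(\beta_n)\le\sigma^2(\beta)+\kappa_n\|\beta\|^2$ for every $\beta$, and the sequential coefficient in (c) is bounded. Under the assumptions of (a) and (c), a penalty with $\kappa_n\to0$ and $n\kappa_n\to\infty$ therefore does asymptotically at least as well as the sequential update, with no condition on $\lambda_n$.
\end{remark}

\subsection{Lower Bounds for Weak Effects}

We now show that the thresholds in Theorem 1 are exact. Let $G(x)=1/(1+e^{-x})$. In the sequel, $\wh\theta_S$ is the slope in the inverse-probability weighted logistic regression of $Y$ on $(1,X)$.

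\begin{condition}
The variable $Z$ has a fixed distribution on a finite set of at least three points, with mean 0 and variance 1. Also, $X\mid Z\sim\mathrm N\{\mu(Z),1\}$ for a fixed $\mu$ with $\mathrm{Cov}(X,Z)\ne0$, and
\[
P(Y=1\mid X,Z)=G(\alpha+\theta_nX),\qquad \alpha\ne0,\quad\theta_n\to0 .
\]
The function $\pi$ is fixed and takes values in $(0,1)$.
\end{condition}

We use two working estimators. The \emph{default} one is the logistic regression of $Y$ on $(1,Z)$. The \emph{linear} one solves equations (2) and (3) of Zhou and Wong (2025), with the covariate model $\mathrm N(\wh\gamma_0+\wh\gamma_1Z,\wh\tau^2)$ fitted to the subsample by weighted least squares. Its estimating function is the conditional mean of the logistic score given $V$, which is the score of the induced model for $Y$ given $Z$. That model is
\begin{equation}\label{eq:ln}
P(Y=1\mid Z=z)=\int G(a+bz+bs^{1/2}u)\,\mathrm d\Phi(u),
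\end{equation}
where $\Phi$ is the standard normal distribution function and $s$ is set to $\wh s=\wh\tau^2/\wh\gamma_1^2$.

The pair $(a,b)$ is an invertible linear function of their working parameter. The same function applies to both fits, so this parametrization does not change $\tJ$. Both working estimators are defined as the roots in a small neighborhood of $(\alpha,0)$, which exist and are unique with probability tending to one. Put
\[
\rho_n=|\theta_n|+n^{-1/2}.
\]
We begin with the case in which the covariate model is correct.

\begin{theorem}
Assume Condition 3 with $\mu(z)=z$. Then $\wh\lambda\asymp_p\rho_n^8$, and
\[
\tJ-\theta_n=\Pn\chi+E_n+o_p(n^{-1/2}),\qquad |E_n|\asymp_p n^{-3/2}\rho_n^{-4}.
\]
Hence $\tJ$ is optimal if and only if $n^{1/4}|\theta_n|\to\infty$, and it is consistent if and only if $n^{3/8}|\theta_n|\to\infty$. If $\theta_n=0$, then
\[
|\tJ|\asymp_p n^{1/2}.
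\]
For every sequence $\theta_n\to0$, the two single updates, the sequential update in either order, and $\tC$ are all optimal.
\end{theorem}

Here $n^{1/4}|\theta_n|\to\infty$ is equivalent to $n^2\wh\lambda\to_p\infty$, so Theorem 1(b) cannot be improved. The theorem covers every design allowed by Condition 3, including sampling completely at random.

\begin{remark}
The rates can be understood as follows. Model (\ref{eq:ln}) is known to be close to a logistic model with attenuated coefficients (Zeger et al., 1988). The two families of curves differ by order $b^4$, but the map between their parameters has a quadratic term. Under the null, one contrast of the working estimators therefore has an influence function of order $n^{-2}$ and a linearization error of order $n^{-1}$. The contrast is useless, but sampling noise gives it a coefficient of order $n^{-1/2}/n^{-2}$. The product is $n^{1/2}$. The failure occurs in exact arithmetic.
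\end{remark}

When the covariate model is wrong, the same contrast can carry real information. The damage is then greater, and a better estimate of the coefficient does not remove it.

\begin{theorem}
Assume Condition 3, with $\sqrt2Z$ uniform on $\{0,\pm1,\pm2\}$ and $\mu(z)=\max(z,0)$. Let $\pi=\pi_1$ when $Y=1$ and $|Z|=\sqrt2$, and let $\pi=\pi_0\ne\pi_1$ otherwise. Then $\lambda_n\asymp\theta_n^8$ for $\theta_n\neq0$. Suppose that $n\theta_n^8=O(1)$.
\begin{enumerate}
\item[(a)] We have $\tC-\theta_n=O_p(n^{-1/2})$. Every data-dependent $\widetilde\beta$ with $\wh\sigma^2(\widetilde\beta)=\min_\beta\wh\sigma^2(\beta)+o_p(1)$ satisfies
\[
|\overline\theta(\widetilde\beta)-\tC|\asymp_p n^{-1}\rho_n^{-4},
\]
which is of order $n$ when $\theta_n=0$. This applies to $\tJ$. It also applies to the ridge update when $\kappa$ minimizes, over a finite grid containing 0, the cross-validated error of the regression of $R\wh\psi/\pi$ on $\xi\wh\phi$, with a fixed number of random folds of equal size.
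\item[(b)] Suppose also that $n\theta_n^6\to\infty$, and let $\beta_n$ be any deterministic sequence. Then every subsequential limit in distribution of $n^{1/2}\{\overline\theta(\beta_n)-\theta_n\}/\sigma_J$ has second moment strictly greater than 1.
\end{enumerate}
\end{theorem}

In this example, Theorem 1(a) shows that $\sigma_J^2$ is attained as soon as $n\lambda_n\to\infty$. Part (b) shows that, at and just below this boundary, it is not attained even by a coefficient computed from the true distribution.

\begin{remark}
The requirement $n\kappa_n\to\infty$ in Remark 1 also has the right order. Given any $\kappa_n=o(n^{-1})$, choose $\theta_n$ with $\kappa_n=o(\theta_n^8)$ and $n\theta_n^8\to0$. The ridge coefficient minimizes $\wh\sigma^2$ to within $\kappa_n\wh\Sigma_{11}/\wh\lambda$, which is $o_p(1)$ by (\ref{eq:rates}) below. By part (a), $\wh\theta^{(\kappa_n)}$ is not root-$n$ consistent.
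\end{remark}

\subsection{Many Working Estimators}

The failure is not confined to weak effects. We next fix the distribution and add working estimators of the simplest kind, namely sample moments.

\begin{condition}
The variable $Z$ has the arcsine distribution on $[-1,1]$. For a fixed $\theta\ne0$, $P(Y=1\mid Z)=G(\theta Z)$ and $X\mid V\sim\mathrm N(Z+\theta Y,1)$. The function $\pi$ is fixed and bounded away from 0 and 1.
\end{condition}

By Bayes' formula, $P(Y=1\mid X,Z)=G(\alpha+\theta X)$ with $\alpha=-\theta^2/2$. Thus the outcome model and the default working model are both correct. We combine the default working estimator with the $2N+1$ means $\PS g$ and $\Pn g$ of the nonconstant functions $g=Y^lZ^j$, where $l\in\{0,1\}$ and $0\le j\le N$. Let $\varpi=3.14159\ldots$, and define $\varrho$ by $\log\varrho=\operatorname{arsinh}(\varpi/|\theta|)$.

\begin{theorem}
Assume Condition 4, and suppose that $N\log\varrho/\log n\to t\in(0,\infty)$. Then $\tC$ is optimal. If $t<1$, then $\tJ$ is optimal. If $t>1$, then
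\[
|\tJ-\theta|=n^{\,t-3/2+o_p(1)} .
\]
\end{theorem}

The joint update thus loses root-$n$ consistency at about $2\log n/\log\varrho$ working estimators, and it diverges beyond $3\log n/\log\varrho$. For $\theta=1$, these numbers are approximately $1.07\log n$ and $1.61\log n$. The calibration estimator uses the same influence functions and the same estimated coefficient, and it is unaffected.

\section{Discussion}

Updating and calibration agree to first order, but they respond differently to redundancy. The calibration estimator depends on the estimated influence functions only through their span. The joint update also depends on how each working model is parametrized, and inverting $\wh\Sigma_{22}$ magnifies that dependence. Our results suggest two safeguards. One is to keep the ridge penalty well above $n^{-1}$, as in Remark 1. The other is to compute $\tC$, which needs only quantities already used for $\wh\Sigma_{22}$. Cross-validation on the influence functions is not enough, because its criterion does not involve $r$.

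These results do not contradict Theorem 3 of Zhou and Wong (2025). Their invertibility condition holds in our first two examples for every small nonzero effect, and it fails at zero. What we show is that the conclusion is not uniform, and we locate the boundary. Their simulations use ridge regression, and a penalty $\kappa$ limits the contribution of $r$ to $(\wh\Sigma_{11}/\kappa)^{1/2}\|r\|$. We have not analyzed their fully bootstrap method or their penalized working equations, so we draw no conclusion about their data analysis.

Our lower bounds are asymptotic and concern the logistic model. It would be useful to find the corresponding exponents for the Cox model, and to determine how much protection is provided by a bootstrap that refits the working models.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We repeatedly use $\E(\xi\mid V,X)=0$, $\E(\xi^2\mid V,X)=\E(\xi R/\pi\mid V,X)=\omega$, and $R\xi=R\omega$. If $\Pn g=0$, then $\PS g=\Pn(\xi g)/\Pn(R/\pi)$. For a possibly random function $g$, put $\|g\|_2=(\mathbb Pg^2)^{1/2}$.

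\begin{proof}[Proof of Theorem 1]
(a) Let $\Upsilon=(\Sigma_{22}+\kappa_nI)^{-1/2}$, so that $\|\Upsilon\|=o(n^{1/2})$. Since $\omega\ge\delta$, the vector $\Upsilon\phi$ has bounded second moments, and hence bounded fourth moments. By Condition 2,
\[
\Pn\|\Upsilon(\wh\phi-\phi)\|^2=o_p(1),\qquad \Upsilon\Delta=\Pn\xi\Upsilon\phi+o_p(n^{-1/2}).
\]
Chebyshev's inequality gives $\Upsilon(\wh\Sigma_{22}+\kappa_nI)\Upsilon=I+o_p(1)$ and $\Upsilon\wh\Sigma_{21}=\Upsilon\Sigma_{21}+o_p(1)$, where $\Upsilon\Sigma_{21}$ is bounded. Therefore,
\[
\wh\theta^{(\kappa_n)}-\theta_n=\Pn(R\psi/\pi-\xi\beta_n\T\phi)+o_p(n^{-1/2}).
\]
The summand has a bounded fourth moment and variance $\sigma^2(\beta_n)\ge\E\psi^2\ge\delta$. Lyapunov's theorem applies.

(b) Let $\mathcal H$ be the space of all functions of $V$ in the first case, and the span of the components of $\wh\phi$ in the second. Condition on the Phase I data and take a basis of $\mathcal H$ that is orthonormal in $L_2(\Pn)$. Given $V$, both $\xi$ and $\xi\chi$ have mean zero and bounded variance. Hence, uniformly over $g\in\mathcal H$,
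\[
|\Pn\xi g|+|\Pn\xi\chi g|\le O_p(n^{-1/2})(\Pn g^2)^{1/2}.
\]
As $|\xi|\ge\delta$, we also have $\hvar(\xi g)\ge\{\delta^2-o_p(1)\}\Pn g^2$. The variable $R\wh\psi/\pi-\xi\beta_0\T\wh\phi$ is within $O_p(n^{-1/2})$ of $\chi$ in $L_2(\Pn)$. It follows that
\[
\|\wh\Sigma_{22}^{-1/2}(\wh\Sigma_{21}-\wh\Sigma_{22}\beta_0)\|=O_p(n^{-1/2}),\qquad
\|\wh\Sigma_{22}^{-1/2}\Delta\|\le O_p(n^{-1/2})+\wh\lambda^{-1/2}\|r\|=o_p(1).
\]
Thus $\tJ=\overline\theta(\beta_0)+o_p(n^{-1/2})$, and $\overline\theta(\beta_0)$ is optimal.

(c) The sequential coefficient is a polynomial in the covariance matrices and the inverses of the diagonal blocks. Its population value is therefore bounded, and its estimate differs from it by $o_p(1)$. Since $\Delta=\Pn\xi\phi+O_p(n^{-1})$, Lyapunov's theorem applies again.
\end{proof}

The proofs of Theorems 2--4 use two lemmas. The first describes how the two working models touch under Condition 3.

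Let $P_\theta$ be the law of $V$ when the slope is $\theta$, and let $s_0>0$ be the limit of $\wh s$. Put
\[
p=G(\alpha),\qquad v=G'(\alpha),\qquad m=-s_0G''(\alpha)/2 .
\]
Note that $m\ne0$ because $\alpha\ne0$. Let $U_1$ and $U_2$ be the scores of the default model and of (\ref{eq:ln}). At $(a,b)=(\alpha,0)$, both equal $(1,z)\T(y-p)$, and both have expected derivative $-vI$ under $P_0$.

By the implicit function theorem, the equations $QU_k=0$ have smooth solutions $\vartheta_1(Q)$ and $\vartheta_2(Q,s)$ for $(Q,s)$ near $(P_0,s_0)$. Here $Q$ ranges over the laws on the finite support of $V$. Their derivative in $Q$ is represented by $\phi_{Q,s}$, which stacks $J_k^{-1}U_k$ for $k=1,2$, where $-J_k$ is the derivative of $QU_k$ in the parameter. In this notation, $\phi=\phi_{P_{\theta_n},s_0}$ and $\wh\phi=\phi_{\Pn,\wh s}$. Define
\[
g_\zeta(y,z)=\big(y-p,\ z(y-p),\ z^2(y-p),\ z^2+\zeta z-1\big)\T .
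\]

\begin{lemma}
Assume Condition 3. Write $\vartheta_1(Q)=(a,b)\T$ and $\varepsilon=\|Q-P_0\|+|s-s_0|$. The following hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] We have $\vartheta_2(Q,s)-\vartheta_1(Q)=(mb^2/v,\,0)\T+O(\varepsilon^3)$.
\item[(ii)] For each fixed $C$, uniformly over $0<\varepsilon\le C|b|$, there are a matrix $L$ and a bounded number $\zeta$, the latter depending only on $Q$, such that
\[
L\phi_{Q,s}=g_\zeta+O(\varepsilon),\qquad \mathrm{diag}(1,1,b^3,b^4)L=L_0+O(\varepsilon).
\]
Here $L_0$ is a fixed invertible matrix whose last row is $m^{-1}(1,0,-1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the parameters of (\ref{eq:ln}) by $(a_2,b_2)$, and let $x=a_2+b_2z$. As a function of $(x,b_2,s)$, the logit $\eta$ of (\ref{eq:ln}) is smooth and even in $b_2$. Hence
\[
\eta=x+b_2^2K(x,b_2,s),\qquad K(x,0,s)=\frac{sG''(x)}{2G'(x)}=\frac s2\{1-2G(x)\},
\]
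for a smooth $K$. In particular, $K(\alpha,0,s_0)=-m/v$.

Introduce the new parameters
\[
A=a_2+b_2^2K(a_2,b_2,s),\qquad B=b_2+b_2^3K_x(a_2,b_2,s),
\]
where subscripts on $K$ and, below, on $H$ denote partial derivatives. This is a local diffeomorphism whose Jacobian is $I$ at $b_2=0$, and $b_2/B$ is smooth. Taylor's formula for $K$ in $x$ gives
\[
\eta=A+Bz+B^4H(A,B,s,z),\qquad H(A,0,s,z)=-sG''(A)z^2/2,
\]
with $H$ smooth. The score for $(A,B)$ is
\[
\widetilde U=(1+B^4H_A,\ z+4B^3H+B^4H_B)\T\{y-G(\eta)\}.
\]
It differs from the default score at $(A,B)$ by $O(|B|^3)$. Since the derivative of $QU_1$ is close to $-vI$, the fitted values satisfy $(\delta_0,\delta_1)\equiv(A-a,B-b)=O(|B|^3)$. Thus $B=b+O(|b|^3)$. Transforming back to $(a_2,b_2)$ and using $b=O(\varepsilon)$ proves (i).

For (ii), we have $\varepsilon\asymp|b|$. At the fitted values, $H=mz^2+O(\varepsilon)$ and $H_A=m'z^2+O(\varepsilon)$, where $m'=-s_0G'''(\alpha)/2$. Let $e=y-G(a+bz)$ and $d=G(\eta)-G(a+bz)$, so that $d=O(|b|^3)$. The components of $\widetilde U-U_1$ are
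\[
D_1=B^4H_A(e-d)-d,\qquad D_2=(4B^3H+B^4H_B)(e-d)-zd ,
\]
and both have mean zero under $Q$. Because $Y$ and $Z$ are independent under $P_0$, we have $Q\{k(z)e\}=O(\varepsilon\|k\|_\infty)$ for every function $k$. Therefore,
\begin{equation}\label{eq:d}
Qd=O(|b|^5),\qquad Q(zd)=4mb^3Q(z^2e)+O(|b|^5)=O(b^4).
\end{equation}

By the mean value theorem,
\[
d=\{v+O(|b|)\}\{\delta_0+\delta_1z+mb^4z^2+O(|b|^5)\}.
\]
Substitute this in (\ref{eq:d}), using $Qz=O(|b|)$ and $Qz^2=1+O(|b|)$. We find first that $(\delta_0,\delta_1)=O(b^4)$, and then that
\[
d=vmb^4(z^2+\zeta z-1)+O(|b|^5),\qquad \zeta=\frac{4Q(z^2e)}{vb}-\E Z^3=O(1).
\]
Consequently,
\[
g_3\equiv\frac{D_2}{4mb^3}=z^2(y-p)+O(\varepsilon),\qquad
g_4\equiv\frac{m'g_3-b^{-4}D_1}{vm}=z^2+\zeta z-1+O(\varepsilon).
\]
Each of $U_1$ and $\widetilde U$ equals a matrix $vI+O(\varepsilon)$ times the corresponding block of $\phi_{Q,s}$. The formulas above therefore express $(U_1\T,g_3,g_4)\T$ as $L\phi_{Q,s}$. The rows of $L_0$ are $(v,0,0,0)$, $(0,v,0,0)$, $v(4m)^{-1}(0,-1,0,1)$, and $m^{-1}(1,0,-1,0)$.
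\end{proof}

The second lemma gives the order of (\ref{eq:diff}) when the working estimators are rich enough to be optimal. Its main point is that the noise in the estimated coefficient cannot cancel.

Let $S=(1,X)\T\{Y-G(\alpha+\theta_nX)\}$ and $\overline S=\E(S\mid V)$, and let $\wh S$ be $S$ at the weighted logistic estimates. Then $\psi=\ell\T S$, where $\ell$ is the second column of the inverse information matrix. Similarly, $\wh\psi=\wh\ell\T\wh S$, with $\wh\ell-\ell=O_p(n^{-1/2})$. Let $\mathcal F$ be generated by $(V_i,R_i)_{i\le n}$, let $\mathcal H$ be the span of the components of $\wh\phi$, and put
\[
W=(r\T\wh\Sigma_{22}^{-1}r)^{1/2},\qquad h=W^{-1}r\T\wh\Sigma_{22}^{-1}\wh\phi .
\]

\begin{lemma}
Assume Condition 3 or 4. Suppose that, with probability tending to one, $\Pn\wh\phi=0$, $r\ne0$, the components of $\wh\phi$ are linearly independent in $L_2(\mathbb P)$, and the following hold.
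\begin{enumerate}
\item[(A)] There are $M=O(\log n)$ deterministic, uniformly bounded functions of $V$ whose Gram matrix has eigenvalues bounded away from 0 and $\infty$. Every $g\in\mathcal H$ is within $n^{-1}\|g\|_2$ of their span in the supremum norm.
\item[(B)] There is a matrix $\Gamma$ with $\Gamma\T r=O_p(n^{-1})$ such that $f=\Gamma\T\wh\phi$ satisfies $\|f-\overline S\|_\infty=O_p(n^{-1/2})$ and $\Pn\xi(f-\overline S)=o_p(n^{-1/2})$.
\item[(C)] Either $f$ and $h$ are $\mathcal F$-measurable, or Condition 3 holds and there are $\mathcal F$-measurable $f^0$ and $h^0$ with $\|f-f^0\|_\infty=o_p(n^{-1/2})$ and $\|h-h^0\|_\infty=o_p(1)$.
\end{enumerate}
Then $\tC$ is optimal, and
\[
\tJ=\tC+n^{-1/2}WD_n+O_p(n^{-1}),\qquad D_n=O_p(M^{1/2}),\quad D_n^{-1}=O_p(1).
\]
\end{lemma}

\begin{proof}
Let $w$ be a deterministic function of one observation with a bounded second moment. Apply Chebyshev's inequality to $w$ times the basis functions in (A), and to $w$ times their pairwise products. Uniformly over $g\in\mathcal H$ with $\|g\|_2=1$, we obtain
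\begin{equation}\label{eq:unif}
\|g\|_\infty=O_p(M^{1/2}),\quad (\Pn-\mathbb P)(wg)=O_p\{(M/n)^{1/2}\},\quad(\Pn-\mathbb P)(wg^2)=O_p(Mn^{-1/2}).
\end{equation}
In particular, (A) alone implies that
\begin{equation}\label{eq:norm}
\hvar(\xi g)=\{1+o_p(1)\}\,\mathbb P(\omega g^2)\quad\text{uniformly over }g\in\mathcal H ,
\end{equation}
so $\wh\Sigma_{22}$ is invertible with probability tending to one.

Define $\mathcal C(g)=\hcov(R\wh S/\pi-\xi f,\ \xi g)$. The first argument is within $O_p(n^{-1/2})$ of $RS/\pi-\xi\overline S$ in $L_2(\Pn)$, and $\E\{\xi(RS/\pi-\xi\overline S)\mid V\}=0$. By (\ref{eq:unif}),
\begin{equation}\label{eq:C}
\|\mathcal C(g)\|\le O_p\{(M/n)^{1/2}\}\|g\|_2
\end{equation}
uniformly over $\mathcal H$. Under Condition 3, $M$ is bounded, and (\ref{eq:unif})--(\ref{eq:C}) hold for all functions of $V$.

First, we show that $\tC$ is optimal. The function $g=\wh\Sigma_{12}\wh\Sigma_{22}^{-1}\wh\phi-\wh\ell\T f$ lies in $\mathcal H$. The normal equations give $\hvar(\xi g)=\wh\ell\T\mathcal C(g)$. Hence $\|g\|_2=O_p\{(M/n)^{1/2}\}$ and $\PS g=O_p(M/n)$. By (B),
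\[
\tC=\wh\theta_S-\wh\ell\T\PS f+O_p(M/n)=\theta_n+\Pn\chi+o_p(n^{-1/2}).
\]

Next, $W\hcov(\xi f,\xi h)=\Gamma\T r$, so (\ref{eq:diff}) becomes
\[
\tJ-\tC=-W\hcov(R\wh\psi/\pi,\xi h)=-W\wh\ell\T\mathcal C(h)-\wh\ell\T\Gamma\T r .
\]
Set $D_n=-n^{1/2}\wh\ell\T\mathcal C(h)$. Since $\hvar(\xi h)=1$ and $\Pn h=0$, we have
\begin{equation}\label{eq:h}
\mathbb P(\omega h^2)=1+o_p(1),\qquad\mathbb Ph=o_p(1).
\end{equation}
The upper bound on $D_n$ follows from (\ref{eq:C}).

For the lower bound, replacing $\wh\ell$ by $\ell$ changes $D_n$ by $o_p(1)$. In the second case of (C), so does replacing $(f,h)$ by $(f^0,h^0)$, and (\ref{eq:h}) is preserved. We may thus take $f$ and $h$ to be $\mathcal F$-measurable. Since $\Pn(R\wh S/\pi)=0$,
\[
\ell\T\mathcal C(h)=\Pn(R\pi^{-1}\omega h\,\ell\T\wh S)-m_n,
\]
where $m_n=\hcov(\xi\ell\T f,\xi h)$ is $\mathcal F$-measurable.

Expand $\wh S$ around the true parameter. The second derivatives are bounded by a multiple of $1+|X|^3$, so the quadratic term contributes $O_p(n^{-1})$. In the linear term, replacing the derivative of $S$ by its conditional mean given $V$ also costs $O_p(n^{-1})$. The error in the logistic estimates is the inverse information times $\Pn(RS/\pi)$, up to $o_p(n^{-1/2})$. Therefore,
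\[
-D_n=n^{1/2}\{\Pn(R\pi^{-1}u\T S)-m_n\}+o_p(1),\qquad u=\omega h\ell+k_n,
\]
for an $\mathcal F$-measurable vector $k_n=O_p(1)$.

Given $\mathcal F$, the $S_i$ are independent and have uniformly bounded third moments. For some $c>0$, uniformly in $V$,
\[
\mathrm{Var}(S\mid V)\succeq\mathrm{diag}(0,c)-o(1)I .
\]
Under Condition 3, this holds because the left-hand side converges to $\mathrm{diag}\{0,(Y-p)^2\}$. Under Condition 4, the left-hand side is continuous on a compact set. It is also positive definite, because a linear combination of the components of $S$ tends to zero in one tail of $X$ and so is constant only if it is trivial.

The conditional variance of $n^{1/2}\Pn(R\pi^{-1}u\T S)$ is thus at least $c\,\Pn(Ru_2^2)-o_p(1)$, which equals $c\,\mathbb P(\pi u_2^2)-o_p(1)$ by (\ref{eq:unif}). By (\ref{eq:h}), $\mathbb P(u_2h)=\ell_2+o_p(1)$, and $\ell_2$ is bounded away from zero. The Cauchy--Schwarz inequality shows that the conditional variance exceeds a positive constant with probability tending to one.

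Finally, $n^{-1/2}\Pn\|u\|^3=O_p\{(M/n)^{1/2}\}=o_p(1)$. The Berry--Esseen inequality, applied given $\mathcal F$, yields $\limsup_nP(|D_n|\le x)\le C'x$ for a constant $C'$ and every $x>0$. Hence $D_n^{-1}=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
We first derive some facts that use only Condition 3 and that will also serve for Theorem 3. Let $b_n$, $\wh b_F$, and $\wh b_S$ be the slopes of $\vartheta_1$ at $P_{\theta_n}$, $\Pn$, and $\PS$. We have $P_\theta(Y=1\mid Z=z)=p+v\theta\mu(z)+O(\theta^2)$, so
\[
\|P_{\theta_n}-P_0\|=O(|\theta_n|),\qquad b_n=\theta_n\mathrm{Cov}(X,Z)+O(\theta_n^2).
\]
The pair $n^{1/2}(\wh b_F-b_n,\ \wh b_S-\wh b_F)$ has a nondegenerate normal limit with independent components. Hence $|\wh b_F|\asymp_p\rho_n$ and $|\wh b_S-\wh b_F|\asymp_pn^{-1/2}$. Also, $\wh s-s_0=O_p(n^{-1/2})$.

For large $C$, Lemma 1(ii) therefore applies at $(\Pn,\wh s)$ with probability arbitrarily close to one. It provides a matrix $\wh L$ and a Phase I statistic $\zeta=O_p(1)$ such that
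\[
\wh g\equiv\wh L\wh\phi=g_\zeta+o_p(1),\qquad \wh\Omega\equiv\wh L\wh\Sigma_{22}\wh L\T=\Omega_\zeta+o_p(1),
\]
where $\Omega_\zeta=P_0(\omega g_\zeta g_\zeta\T)$. This matrix is continuous in $\zeta$. It is positive definite because $Z$ has at least three support points. The same reasoning applies at $(P_{\theta_n},s_0)$. Since $\|L\|\asymp b^{-4}$, we obtain
\begin{equation}\label{eq:rates}
\wh\lambda\asymp_p\rho_n^8,\qquad \lambda_n\asymp\theta_n^8\quad(\theta_n\ne0).
\end{equation}

The vector $r$ is the remainder in the first-order Taylor expansion of $(\vartheta_1,\vartheta_2)$ from $(\Pn,\wh s)$ to $(\PS,\wh s)$, so $r=O_p(n^{-1})$. Lemma 1(i) identifies the Hessian of $\vartheta_2-\vartheta_1$ at $(P_0,s_0)$. By continuity of the Hessian,
\[
m^{-1}(1,0,-1,0)\,r=-(\wh b_S-\wh b_F)^2/v+o_p(n^{-1}).
\]
The first three components of $\wh Lr$ are $O_p(n^{-1}\rho_n^{-3})$. Consequently, with $e_4=(0,0,0,1)\T$,
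\begin{equation}\label{eq:Lr}
\wh Lr=-\frac{(\wh b_S-\wh b_F)^2}{v\,\wh b_F^{\,4}}\{e_4+o_p(1)\},\qquad\|\wh Lr\|\asymp_pn^{-1}\rho_n^{-4}.
\end{equation}

Now let $\mu(z)=z$, so that $s_0=1$. We check the assumptions of Lemma 2. Assumption (A) holds with the indicators of the support points of $V$.

For (B), let $f_{Q,s}$ be $U_2$ evaluated at $\vartheta_2(Q,s)$, and take $f=f_{\Pn,\wh s}$. The corresponding $\Gamma$ is $O_p(1)$. Model (\ref{eq:ln}) is correct, so $f_{P_{\theta_n},1}=\overline S$. Smoothness and finite support give (B).

For (C), note that $f_{P_0,s}$ does not depend on $s$. The derivative of $f_{Q,s}$ in $s$ is therefore $o(1)$ near $(P_0,1)$, and we can take $f^0=f_{\Pn,1}$. Also, $W^2=(\wh Lr)\T\wh\Omega^{-1}\wh Lr$ and $h=W^{-1}(\wh Lr)\T\wh\Omega^{-1}\wh g$. By (\ref{eq:Lr}), $W\asymp_pn^{-1}\rho_n^{-4}$, and we can take
\[
h^0=-e_4\T\Omega_\zeta^{-1}g_\zeta\big/(e_4\T\Omega_\zeta^{-1}e_4)^{1/2}.
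\]
Lemma 2 gives the optimality of $\tC$ and the stated expansion, with $E_n=n^{-1/2}WD_n$. The assertions about $\tJ$ follow by comparing $n^{-3/2}\rho_n^{-4}$ with $n^{-1/2}$ and with 1.

Finally, both blocks of $\phi$ converge to $(1,z)\T(y-p)/v$, and $\phi^*$ converges to $z(y-p)/(2v)$. Whichever working estimator is used first, its estimated coefficient converges to $(0,1/2)\T$, and the coefficient at the second step converges to zero. Since $\Delta=\Pn\xi\phi+O_p(n^{-1})$, the single and sequential updates are optimal.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The order of $\lambda_n$ is given in (\ref{eq:rates}). The function $\phi^*$ converges to
\[
\phi_0^*=\{\mu(z)-\E X\}(y-p)/\{v\,\mathrm{Var}(X)\}.
\]
Let $c(\zeta)=\Omega_\zeta^{-1}P_0(\omega g_\zeta\phi_0^*)$. First, we show that $c_4(\zeta)\ne0$ for every $\zeta$.

Use the inner product $P_0(\omega\,\cdot\,\cdot)$. Since $\mu(z)=(z+|z|)/2$, the residual of $\phi_0^*$ on the first three components of $g_\zeta$ is a nonzero multiple of $u(z)(y-p)$. Here $u$ is the residual of $|z|$ on the quadratic polynomials under the even weight $w(z)=P_0\{\omega(Y-p)^2\mid Z=z\}$.

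The function $u$ is even, and it is nonzero because $|z|$ is not quadratic on the five support points. Thus $wu$ is orthogonal to all cubics on five equally spaced points. It must be a nonzero multiple of $(1,-4,6,-4,1)$, so $u(\sqrt2)\ne0$. Moreover, $P_0\{\omega(Y-p)\mid Z=z\}=v\{\omega(1,z)-\omega(0,z)\}$, which vanishes unless $|z|=\sqrt2$. Hence
\[
P_0\{\omega\,u(Z)(Y-p)(Z^2+\zeta Z-1)\}=\tfrac25\,v\,(\pi_1^{-1}-\pi_0^{-1})\,u(\sqrt2)\ne0 .
\]
The residual is not orthogonal to the fourth component of $g_\zeta$, so $c_4(\zeta)\ne0$.

(a) Write $\wh\Sigma_{22}^{-1}\wh\Sigma_{21}=\wh L\T\wh c$ and $\widetilde\beta=\wh L\T\widetilde c$. Then $\wh c=c(\zeta)+o_p(1)$. As $\PS\wh g=(\PS-\Pn)\wh g=O_p(n^{-1/2})$, the estimator $\tC=\wh\theta_S-\wh c\T\PS\wh g$ is root-$n$ consistent.

The assumption on $\widetilde\beta$ says that $(\widetilde c-\wh c)\T\wh\Omega(\widetilde c-\wh c)=o_p(1)$, so $\widetilde c=c(\zeta)+o_p(1)$. By (\ref{eq:Lr}),
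\[
\overline\theta(\widetilde\beta)-\tC=-(\widetilde c-\wh c)\T\PS\wh g-\widetilde c\T\wh Lr
=o_p(n^{-1/2})+\{c_4(\zeta)+o_p(1)\}\frac{(\wh b_S-\wh b_F)^2}{v\,\wh b_F^{\,4}}.
\]
Since $c_4$ is continuous and never zero, $|c_4(\zeta)|\asymp_p1$. Also, $n^{-1/2}=O(n^{-1}\rho_n^{-4})$. This proves the stated order.

For cross-validation, the ridge penalty in the new coordinates is $c\T\Lambda c$, where $\Lambda=\kappa\wh L\wh L\T\succeq0$. Let $c_\Lambda=(\Omega_\zeta+\Lambda)^{-1}\Omega_\zeta c(\zeta)$. The sample moments on each fold differ from those on the whole sample by $o_p(1)$, and $\|(\Omega_\zeta+\Lambda)^{-1}\|\le\|\Omega_\zeta^{-1}\|$. Hence the ridge coefficient on each training set, and on the whole sample, is $c_\Lambda+o_p(1)$ uniformly over $\Lambda\succeq0$. Up to a term free of $\kappa$, the cross-validated error is therefore
\[
\{c_\Lambda-c(\zeta)\}\T\Omega_\zeta\{c_\Lambda-c(\zeta)\}+o_p(1),
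\]
uniformly in $\kappa$. Comparison with $\kappa=0$ shows that the selected coefficient is $c(\zeta)+o_p(1)$, as required.

(b) Apply Lemma 1(ii) at $(P_{\theta_n},s_0)$ to obtain deterministic $L_n$ and $\zeta_n$. Take a subsequence along which the distribution in question converges. Passing to a further subsequence, assume that $\zeta_n\to\zeta$ and $t_n\equiv n^{1/2}b_n^4\to t\in[0,\infty)$.

Expand both fits around $(P_{\theta_n},s_0)$. The terms linear in $\wh s-s_0$ cancel, so $\Delta=(\PS-\Pn)\phi+r'$ with $r'=O_p(n^{-1})$. By Lemma 1(i),
\[
m^{-1}(1,0,-1,0)\,r'=-\{(\wh b_S-b_n)^2-(\wh b_F-b_n)^2\}/v+o_p(n^{-1}).
\]
The first three components of $L_nr'$ are $O_p(n^{-1}|\theta_n|^{-3})=o_p(n^{-1/2})$. Thus, jointly,
\[
n^{1/2}(\wh\theta_S-\theta_n)\to_d\mathcal Z_0,\qquad
\mathcal D_n\equiv n^{1/2}\mathrm{diag}(1,1,1,t_n)L_n\Delta\to_d\mathcal D\equiv(\mathcal Z_1,\mathcal Z_2,\mathcal Z_3,t\mathcal Z_4-\Xi)\T .
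\]
Here $\Xi=(\mathcal Z_S^2-\mathcal Z_F^2)/v$, where $(\mathcal Z_S,\mathcal Z_F)$ is the nondegenerate limit of $n^{1/2}(\wh b_S-b_n,\wh b_F-b_n)$. All the $\mathcal Z$ variables are jointly normal with mean zero, and $\mathcal Z=(\mathcal Z_1,\ldots,\mathcal Z_4)\T$ has covariance matrix $\Omega_\zeta$. So $\E\Xi^2>0$, and $\Xi$ is orthogonal to every $\mathcal Z_j$. Also, $\sigma_J^2\to\min_c\E(\mathcal Z_0-c\T\mathcal Z)^2$, and the unique minimizer is $c(\zeta)$.

Write $n^{1/2}\beta_n\T\Delta=c_n\T\mathcal D_n$, with $c_n$ deterministic. If $c_n$ were unbounded, then dividing by $\|c_n\|$ and using tightness would give a unit vector $c$ with $c\T\mathcal D=0$ almost surely. This is impossible by the orthogonality just noted. We may therefore assume that $c_n\to c$. The limit of $n^{1/2}\{\overline\theta(\beta_n)-\theta_n\}$ has second moment
\[
\E(\mathcal Z_0-c_1\mathcal Z_1-c_2\mathcal Z_2-c_3\mathcal Z_3-tc_4\mathcal Z_4)^2+c_4^2\,\E\Xi^2 .
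\]
The first term is at least $\lim\sigma_J^2$. Equality requires $tc_4=c_4(\zeta)\ne0$, in which case the second term is positive.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Let $T_j$ be the Chebyshev polynomials, and let $\mathcal P_N$ be the span of the functions $I(y=l)T_j(z)$ for $l=0,1$ and $j\le N$. These functions are bounded by 1. They are orthogonal, with norms bounded below, under the law $\nu$ that makes $Y$ a fair coin independent of $Z$. The law of $V$ has a density with respect to $\nu$ that is bounded away from 0 and $\infty$.

We use Bernstein's bound (Trefethen, 2013, Theorem 8.1). It concerns the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho_1>1$. If a function is analytic and bounded by $C$ inside this ellipse, then its $j$th Chebyshev coefficient is at most $2C\varrho_1^{-j}$ in absolute value.

First, we find the distance from the default scores to $\mathcal P_N$. For $c=(c_0,c_1)\T\in\mathbb R^2$ and $(a,b)$ near $(0,\theta)$, consider $(c_0+c_1z)G(a+bz)$. Its poles nearest to $[-1,1]$ are $z_0=(-a+\mathrm i\varpi)/b$ and its conjugate. The residue at $z_0$ is $(c_0+c_1z_0)/b$, whose modulus is of exact order $\|c\|$.

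Write $z_0=(w+w^{-1})/2$ with $|w|>1$. At $(a,b)=(0,\theta)$, the number $w$ is purely imaginary and $|w|=\varrho$. The generating function of the $T_j$ gives
\[
\frac1{z_0-z}=\frac4{w-w^{-1}}\Big\{\frac12+\sum_{j\ge1}w^{-j}T_j(z)\Big\}.
\]
Subtract the two principal parts and apply Bernstein's bound to the rest. For some $\varrho_1>\varrho$, and uniformly over $(a,b)$ near $(0,\theta)$, the $j$th Chebyshev coefficient of our function is
\[
\mathrm{Re}(A_cw^{-j})+O(\|c\|\varrho_1^{-j}),\qquad|A_c|\asymp\|c\|.
\]
The argument of $w$ is close to a right angle. For large $j$, at least one of any two consecutive coefficients is therefore of exact order $\|c\||w|^{-j}$.

Let $q_{c,j}$ be the part of the series of degree greater than $j$, with $(a,b)$ set to the full-sample estimate. Then $|w|=\varrho+O_p(n^{-1/2})$. With probability tending to one, uniformly over $c\ne0$ and $N\le j\le C\log n$ for any fixed $C$,
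\begin{equation}\label{eq:tail}
\|q_{c,j}\|_2\asymp\|q_{c,j}\|_\infty\asymp\|c\|\varrho^{-j}.
\end{equation}

Next, we check the assumptions of Lemma 2. Let $\wh U_1$ be the fitted default score. Every $g\in\mathcal H$ is $c\T\wh U_1$ plus an empirically centered element of $\mathcal P_N$. It thus has the form $g_0-q_{c,N}$, with $g_0\in\mathcal P_N$. Orthogonality under $\nu$ gives
\[
\|g\|_2\asymp\|g_0\|_2+\|c\|\varrho^{-N}.
\]
In particular, the components of $\wh\phi$ are linearly independent. By (\ref{eq:tail}), truncation at degree $N+\lceil2\log n/\log\varrho\rceil$ proves (A).

For (B), note that
\[
\overline S(y,z)=\int(1,x)\T\{y-G(\alpha+\theta x)\}\,\Phi'(x-z-\theta y)\,\mathrm dx
\]
is entire in $z$. Since $N\asymp\log n$, Bernstein's bound with a large ellipse gives a deterministic $f_N$, with components in $\mathcal P_N$, such that $\|f_N-\overline S\|_\infty=O(n^{-1})$. Take $f=f_N-\Pn f_N$. It involves only the moment estimators, whose linearization error is exactly zero, so $\Gamma\T r=0$. As $\Pn f_N$ and $\Pn\xi$ are $O_p(n^{-1/2})$, assumption (B) holds. No working estimator uses $X$, so (C) holds as well.

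It remains to find the order of $W$. Let $r_1$ and $\Delta_1=(\Delta_a,\Delta_b)\T$ be the default blocks of $r$ and $\Delta$, and let $\wh J_1$ be the fitted default information. Put $\mathbb G_n=n^{1/2}(\PS-\Pn)$. A second-order expansion of the subsample score equation shows that the first component of $n\wh J_1r_1$ is
\[
-n^{1/2}\Delta_a\,\mathbb G_n\{G'(\theta Z)\}-n^{1/2}\Delta_b\,\mathbb G_n\{ZG'(\theta Z)\}
-\tfrac n2\,\mathbb P\{G''(\theta Z)(\Delta_a+\Delta_bZ)^2\}+o_p(1).
\]
The two default scores, $G'(\theta Z)$, and $ZG'(\theta Z)$ are linearly independent modulo constants. Hence $n^{1/2}\Delta_1$ and the two $\mathbb G_n$ terms have a nonsingular joint normal limit. The display converges to a nonzero polynomial in this limit, which is nonzero almost surely. Thus $\|r_1\|\asymp_pn^{-1}$.

We have $W=\sup_{\beta\ne0}\beta\T r/\hvar(\xi\beta\T\wh\phi)^{1/2}$. If the default part of $\beta\T\wh\phi$ is $c\T\wh U_1$, then the numerator is $c\T\wh J_1r_1$. By (\ref{eq:norm}) and (\ref{eq:tail}), the denominator is at least a constant times $\|c\|\varrho^{-N}$. This order is attained by choosing the other coefficients so that $\beta\T\wh\phi=\Pn q_{c,N}-q_{c,N}$. Therefore,
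\[
W\asymp_p\varrho^N/n=n^{t-1+o(1)}.
\]
Lemma 2 now shows that $\tC$ is optimal and that, up to $O_p(n^{-1})$, the difference $\tJ-\tC$ has absolute value $n^{t-3/2+o_p(1)}$. This is $o_p(n^{-1/2})$ if $t<1$, and it dominates $\tC-\theta$ if $t>1$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Breslow, N. E., Lumley, T., Ballantyne, C. M., Chambless, L. E., and Kulich, M. (2009). Improved Horvitz--Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. \emph{Statistics in Biosciences}, 1:32--49.

Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society, Series B}, 62:449--460.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.

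Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli}, 22:38--59.

Dufour, J.-M., Renault, E., and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Gregory, A. W. and Veall, M. R. (1985). Formulating Wald tests of nonlinear restrictions. \emph{Econometrica}, 53:1465--1468.

Kluger, D. M., Lu, K., Zrnic, T., Wang, S., and Bates, S. (2025). Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.

Lumley, T., Shaw, P. A., and Dai, J. Y. (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. \emph{International Statistical Review}, 79:200--220.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

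Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM, Philadelphia.

Yang, S. and Ding, P. (2020). Combining multiple observational data sources to estimate causal effects. \emph{Journal of the American Statistical Association}, 115:1540--1554.

Zeger, S. L., Liang, K.-Y., and Albert, P. S. (1988). Models for longitudinal data: a generalized estimating equation approach. \emph{Biometrics}, 44:1049--1060.

Zhou, Q. and Wong, K. Y. (2025). An optimal two-step estimation approach for two-phase studies. arXiv:2510.11587.

\endgroup

\end{document}
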